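\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,indentfirst}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\title{On Exact Gibbs Sampling Rates for\\ Vector Multilevel Models with Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The multigrid decomposition of \citet{ZR} splits the Gibbs sampler of a symmetric Gaussian hierarchical model into independent chains that are small enough to be analyzed exactly. \citet{YL}, abbreviated below as ``Y\&L'', carried it over to vector responses. Their Theorem 2.1 gives the decomposition and the exact rate for the non-centered two-level vector model, and their Theorem 3.1 does the same for a scalar two-level model with covariates. Both results allow a single random factor. Y\&L ask whether a decomposition survives when covariates are combined with nested or crossed factors, and how much symmetry it requires.

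The obstacle they identify is the cross term between two sets of random effects. We get around it by decomposing the covariates as well as the effects. An orthogonal design splits the data space into the strata of the analysis of variance \citep{Nelder,Tjur}. The $p$ covariates occupy at most $p$ directions in each stratum, and no cross term leads out of these directions.

The closest earlier results on several factors have no covariates. \citet{ZR} decompose scalar nested models of any depth and give explicit rates for three levels. For scalar crossed models with balanced levels, \citet{PRZ} find the rate of the factor means, and show that it is the rate of the whole sampler if the cells are balanced or if there are two factors. \citet{PSZ} extend the decomposition into means and residuals to vector crossed models. Covariates do appear in \citet{GHO} and \citet{JH}, but these papers bound the rates of different algorithms: two-factor backfitting inside generalized least squares, and a sampler that draws all location parameters jointly.

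To illustrate our results, consider the vector form of the nested model left open by Y\&L,
\begin{equation}\label{nested}
\vec y_{ijk}=\vec\mu+\Theta x_{ijk}+\vec a_i+\vec b_{ij}+\vec\epsilon_{ijk},\qquad i\in[1:I],\ j\in[1:J],\ k\in[1:K].
\end{equation}
Put a flat prior on $(\vec\mu,\Theta)$, and let the covariance matrices $\Sigma_a,\Sigma_b,\Sigma_e$ be arbitrary. We show that, whatever the covariates, the rate is exactly the larger of the two values of Y\&L's formula at $(JK,\Sigma_a)$ and $(K,\Sigma_b)$.

Our main result, Theorem \ref{main}, gives the decomposition and the exact rate for every orthogonal design with balanced levels. It allows any number of factors, any covariates and non-commuting covariance matrices, and it contains both theorems of Y\&L. Section 3 derives closed forms such as the one for \eqref{nested}, and characterizes the scalar designs in which covariates can never change the rate. Section 4 drops all symmetry and bounds the relaxation time by a multiple of the largest two-level one, with the best possible constant.

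We write $\one_n$ for the vector of ones, $\Id$ for an identity matrix, $\otimes$ for the Kronecker product and $\|\cdot\|$ for the Euclidean or spectral norm. All projectors are orthogonal. A \emph{contrast} is a nonzero vector orthogonal to $\one_n$. The $L^2$-convergence rate of a sampler is denoted by $\rho$, and $1/(1-\rho)$ is its relaxation time.

\section{Vector Mixed-Effects Models}

\subsection{Non-centering model and its spectrum}

Suppose $n$ units are classified by $m$ factors. Factor $j$ has $I_j$ nonempty levels, the largest of which contains $J_j$ units. Let $F_j$ be its $n\times I_j$ indicator matrix, $\cF_j$ the column space of $F_j$, and $P_j$ the projector onto $\cF_j$.

\medskip\noindent
{\bf Model VM} (Vector mixed-effects model with \textbf{non-centering} parametrization). \textit{Each unit has a response in $\mathbb R^\ell$, and the stacked responses satisfy
\begin{equation}\label{model}
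\by=(X\otimes\Id_\ell)\beta+\sum_{j=1}^m(F_j\otimes\Id_\ell)\ba_j+\epsilon .
\end{equation}
Here $X\in\mathbb R^{n\times p}$, and $\ba_j\sim\mathcal N(0,\Id_{I_j}\otimes\Sigma_j)$ and $\epsilon\sim\mathcal N(0,\Id_n\otimes\Sigma_e)$ are independent, with known positive definite $\Sigma_j,\Sigma_e$. The prior density of $\beta\in\mathbb R^{p\ell}$ is proportional to $\exp(-\beta^\top\Lambda\beta/2)$, where $\Lambda$ is positive semidefinite and $\Lambda+X^\top X\otimes\Sigma_e^{-1}$ is positive definite.}

\medskip\noindent
{\bf Sampler GS} \textit{Each iteration has two steps:\\
1. Draw $\beta$ from its full conditional;\\
2. For $j=1,\dots,m$ in turn, draw $\ba_j$ from its full conditional.}
\medskip

Put $A_j=J_j\Sigma_e^{-1/2}\Sigma_j\Sigma_e^{-1/2}$, $\kappa_j=\|A_j\|$ and $\kappa_*=\max_j\kappa_j$. Our benchmark is the largest of Y\&L's two-level rates,
\begin{equation}\label{rhostar}
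\rho_*=\max_{j}\left\|(J_j\Sigma_e^{-1})^{1/2}(\Sigma_j^{-1}+J_j\Sigma_e^{-1})^{-1/2}\right\|^2=\frac{\kappa_*}{1+\kappa_*}.
\end{equation}
The second equality holds because the squared norm is the largest eigenvalue of $(A_j^{-1}+\Id)^{-1}$.

An invertible linear change of variables within each block does not affect the rate. We therefore multiply every $\ell$-vector by $\Sigma_e^{-1/2}$ and assume from now on that $\Sigma_e=\Id_\ell$. This leaves $A_j$ unchanged, and $\Lambda$ now stands for $(\Id_p\otimes\Sigma_e^{1/2})\Lambda(\Id_p\otimes\Sigma_e^{1/2})$. After standardizing the random effects, the model reads
\begin{equation}\label{standard}
\by=\bX\beta+\sum_jZ_ju_j+\epsilon,\qquad u_j\sim\mathcal N(0,\Id),\quad\epsilon\sim\mathcal N(0,\Id),
\end{equation}
with $\bX=X\otimes\Id_\ell$ and $Z_j=F_j\otimes(A_j/J_j)^{1/2}$. Write $Z=(Z_1,\dots,Z_m)$ and $K_j=Z_jZ_j^\top$, so that $\|K_j\|=\kappa_j$. The rest of this subsection holds for \eqref{standard} with arbitrary matrices $\bX$ and $Z_j$, provided that $\Lambda+\bX^\top\bX$ is positive definite. We quote one standard result.

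\begin{Lemma}[\citealp{RS}, Lemma 1 and Theorem 1]\label{rs}
Let a Gaussian target have precision matrix $Q$, and let $Q_-$ be the block lower triangular part of $Q$, including the diagonal blocks. The systematic scan Gibbs sampler is a Gaussian autoregression with matrix $\Id-Q_-^{-1}Q$, and its rate is the spectral radius of this matrix.
\end{Lemma}

\noindent{\it Remark.} In particular, $\rho$ is continuous in the $Z_j$. When constructing examples we may thus use singular or zero $A_j$, since a strict inequality persists when $A_j$ is replaced by $A_j+\varepsilon\Id$ for small $\varepsilon>0$.
\medskip

Let $T$ be the block lower triangular part of $Z^\top Z$, including the diagonal blocks, and put
\[
H=\bX(\Lambda+\bX^\top\bX)^{-1}\bX^\top,\qquad B=Z^\top(\Id-H)Z .
\]
The autoregression matrix maps $(\beta,u)$ to the solution $(\beta',u')$ of
\[
(\Lambda+\bX^\top\bX)\beta'=-\bX^\top Zu,\qquad(\Id+T)u'=-(Z^\top Z-T)u-Z^\top\bX\beta'.
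\]
The old value of $\beta$ is not used. Hence $\{u(t)\}$ is itself a Markov chain, and $\rho$ is the spectral radius of its autoregression matrix
\begin{equation}\label{Gamma}
\Gamma=(\Id+T)^{-1}(T-B)=\Id-(\Id+T)^{-1}(\Id+B).
\end{equation}

The next lemma eliminates $u$ instead of $\beta$. It follows the partial residuals through one sweep, as is customary for backfitting \citep{BHT}. Define the matrix polynomials
\[
G(z)=(\Id-zK_1)\cdots(\Id-zK_m),\qquad V(z)=\frac{(1+z)\Id-G(z)}{z},
\]
\[
\cM(z)=\begin{pmatrix}V(z)&-\bX\\ \bX^\top G(z)&\Lambda\end{pmatrix}.
\]

\begin{Lemma}\label{spectrum}
The rate is $\rho=\max\{|1+z|^{-1}:z\in\mathbb C,\ \det\cM(z)=0\}$, where $\max\emptyset=0$.
\end{Lemma}

\begin{proof}
The matrices $V(0)=\Id+\sum_jK_j$ and $V(-1)=G(-1)$ are invertible. Their Schur complements in $\cM$ are $\Lambda+\bX^\top V(0)^{-1}\bX$ and $\Lambda+\bX^\top\bX$, which are positive definite. So $0$ and $-1$ are not roots. Also, $1$ is not an eigenvalue of $\Id-Q_-^{-1}Q$. It remains to show that $\lambda\notin\{0,1\}$ is an eigenvalue if and only if $\cM(z)$ is singular at $z=1/\lambda-1$.

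For a vector $(\beta,u)$ put
\begin{equation}\label{resid}
r_j=\lambda\bX\beta+\lambda\sum_{i\le j}Z_iu_i+\sum_{i>j}Z_iu_i,\qquad0\le j\le m .
\end{equation}
The eigenvalue equation reads
\begin{equation}\label{eig}
\lambda\Lambda\beta+\bX^\top r_0=0,\qquad\lambda u_j+Z_j^\top r_j=0\quad(1\le j\le m).
\end{equation}
Suppose it has a nonzero solution. Then $r_{j-1}-r_j=(1-\lambda)Z_ju_j=-zK_jr_j$, so $r_0=Gr_m$. From \eqref{resid} we also have
\begin{equation}\label{close}
r_m-\lambda r_0=\lambda(1-\lambda)\bX\beta .
\end{equation}
Since $\Id-\lambda G=(1-\lambda)V$, the vector $(r_m/\lambda,\beta)$ lies in the kernel of $\cM(z)$. It is nonzero, because $r_m=0$ forces every $r_j$ and hence $u$ to vanish.

Conversely, let $(r,\beta)\neq0$ lie in the kernel. Define $r_m=\lambda r$, $r_{j-1}=(\Id-zK_j)r_j$ and $u_j=-Z_j^\top r_j/\lambda$. Then $r_{j-1}-r_j=(1-\lambda)Z_ju_j$, so $r_0=r_m+(1-\lambda)Zu$. The first block row of $\cM$ gives \eqref{close}, and the last two identities imply $r_m=\lambda(\bX\beta+Zu)$. Thus $(\beta,u)\ne0$, and \eqref{resid} holds for $j=m$ and then for all $j$. The second block row completes \eqref{eig}.
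\end{proof}

\subsection{Multigrid decomposition and convergence rate}

The design has \emph{balanced levels} if every level of factor $j$ contains $J_j$ units, for each $j$. In this case $K_j=P_j\otimes A_j$. The design is \emph{orthogonal} if the $P_j$ commute. Symmetric nested designs of any depth, equally replicated factorials with any set of interactions, Latin squares and split-plot designs have both properties.

For an orthogonal design and $S\subset[1:m]$, let
\[
E_S=\prod_{j\in S}P_j\prod_{j\notin S}(\Id-P_j),\qquad\nu_S=\rank E_S,\qquad\cS=\{S:\nu_S>0\}.
\]
The ranges of the $E_S$ are the \emph{strata}. They are mutually orthogonal and span $\mathbb R^n$. Let $C_S$ be the projector onto the column space of $E_SX$, and put $C=\sum_SC_S$ and $D_S=E_S-C_S$. We represent $\ba_j$ by $g_j=(F_j\otimes\Id_\ell)\ba_j$. Finally, define the $\ell\times\ell$ matrices
\[
G_S(z)=\prod_{j\in S}(\Id-zA_j),\qquad V_S(z)=\frac{(1+z)\Id-G_S(z)}{z},\qquad W_S=G_SV_S^{-1}=V_S^{-1}G_S,
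\]
where $j$ increases from left to right in the product. Note that $G_\emptyset=V_\emptyset=W_\emptyset=\Id$.

\begin{Theorem}\label{main}
Consider Sampler GS for Model VM on an orthogonal design with balanced levels.

(i) The functionals
\[
\{\beta(t),\ (C\otimes\Id)g_j(t):j\in[1:m]\}\qquad\text{and}\qquad\{(D_S\otimes\Id)g_j(t):j\in S\},\quad S\in\cS,
\]
determine the state and evolve as independent Markov chains. The first has dimension at most $p\ell(1+\sum_{S\in\cS}|S|)$. Up to a rotation and a translation, the chain indexed by $S$ consists of $\rank D_S$ independent copies of an $\ell|S|$-dimensional Gibbs sampler that depends only on $(A_j)_{j\in S}$.

(ii) The function
\begin{equation}\label{Phi}
\Phi(z)=\det\Big(\Lambda+\sum_{S\in\cS}X^\top E_SX\otimes W_S(z)\Big)\prod_{S\in\cS}\big(\det V_S(z)\big)^{\min(\nu_S,\,p+1)}
\end{equation}
is a polynomial, whose degree is bounded in terms of $m,p,\ell$ only, and
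\[
\rho=\max\{|1+z|^{-1}:\Phi(z)=0\}.
\]
\end{Theorem}

\begin{proof}
(i) Up to a constant, minus twice the log posterior is
\begin{equation}\label{energy}
\Big\|\by-\bX\beta-\sum_jg_j\Big\|^2+\sum_jg_j^\top(\Id_n\otimes A_j^{-1})g_j+\beta^\top\Lambda\beta,\qquad g_j\in\cF_j\otimes\mathbb R^\ell .
\end{equation}
The projectors $C$ and $D_S$, $S\in\cS$, have orthogonal ranges and sum to $\Id_n$. They commute with each $P_j$, because $P_j$ acts as $0$ or $1$ on a stratum. Thus $\cF_j$ is the orthogonal sum of $C\cF_j$ and the ranges of those $D_S$ with $j\in S$. Moreover,
\[
CX=\sum_SC_SE_SX=\sum_SE_SX=X,\qquad\text{so}\qquad D_SX=0 .
\]
Consequently \eqref{energy} is a sum of terms, one for each of the listed functionals. The posterior factorizes over these functionals, and so does the full conditional of each block. Every step of the sampler therefore updates them independently, each from its own current value.

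The first functional has dimension $p\ell+\ell\sum_S|S|\rank C_S$, and $\rank C_S\le p$. In an orthonormal basis of the range of $D_S$, the term indexed by $S$ splits into $\rank D_S$ terms of the form
\[
\Big\|y'-\sum_{j\in S}\xi_j\Big\|^2+\sum_{j\in S}\xi_j^\top A_j^{-1}\xi_j,\qquad\xi_j\in\mathbb R^\ell .
\]
The data vector $y'$ affects only the mean, and (i) follows.

(ii) We have $G=\sum_SE_S\otimes G_S$ and $V=\sum_SE_S\otimes V_S$. Since $D_SX=0$, the matrix $\cM$ is the direct sum of $\rank D_S$ copies of each $V_S$ and of its restriction $\cM_C$ to $(C\otimes\Id)\mathbb C^{n\ell}\oplus\mathbb C^{p\ell}$. By the Schur complement formula, $\det\cM_C$ equals the first determinant in \eqref{Phi} times $\prod_S(\det V_S)^{\rank C_S}$. Hence
\[
\det\cM=\det\cM_C\prod_S(\det V_S)^{\rank D_S},\qquad
\Phi=\det\cM_C\prod_S(\det V_S)^{\min(\nu_S,\,p+1)-\rank C_S}.
\]
Because $\rank C_S\le\min(\nu_S,p)$, the last exponent is nonnegative, and it is positive exactly when $D_S\ne0$. So $\Phi$ is a polynomial with the same roots as $\det\cM$, and Lemma \ref{spectrum} gives the rate. The claim on the degree holds because $|\cS|\le2^m$, the order of $\cM_C$ is at most $p\ell(1+|\cS|)$, and the entries of $\cM_C$ and $V_S$ have degree at most $m$.
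\end{proof}

\noindent{\it Remark 1.} Let $m=1$. If $X=\one_n$ and $\Lambda=0$, then $\Phi(z)\propto\det(\Id-zA_1)$ and $\rho=\rho_*$, which is Theorem 2.1 of Y\&L. If $\ell=1$, then $\Phi(z)\propto\det(\Lambda+X^\top X-(1+z)\rho_*X^\top P_1X)$. So $\rho$ is $\rho_*$ times the largest eigenvalue of $(\Lambda+X^\top X)^{-1}X^\top P_1X$, which is their Theorem 3.1.

\medskip\noindent{\it Remark 2.} Part (i) settles both cases in Y\&L's question. Let bars denote averages over the omitted indices. For $y_{ijk}=X_{ijk}^\top\beta+a_i+b_{ij}+\epsilon_{ijk}$, the chain containing $\beta$ is
\[
\Big(\beta,\ \sum_i\bar X_ia_i,\ \sum_i\bar X_i\bar b_i,\ \sum_{i,j}(\bar X_{ij}-\bar X_i)b_{ij}\Big),
\]
of dimension at most $4p$. For $y_{ijk}=X_{ijk}^\top\beta+a_i+b_j+\epsilon_{ijk}$ with $\bar X\neq0$, it is
\[
\Big(\beta,\ \bar a,\ \bar b,\ \sum_i(\bar X_{i\cdot}-\bar X)a_i,\ \sum_j(\bar X_{\cdot j}-\bar X)b_j\Big),
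\]
of dimension at most $3p+2$. If $\bar X=0$, the pair $(\bar a,\bar b)$ splits off.

\medskip\noindent{\it Remark 3.} The covariates enter \eqref{Phi} only through the $p\times p$ matrices $X^\top E_SX$. These are the sums of squares and products in an analysis of covariance table.

\section{The Effect of Regression Covariates}

We now ask when the polynomial \eqref{Phi} yields the simple value $\rho_*$. Throughout this section, the design has balanced levels and the model has an intercept with a flat prior. That is, $X=(\one_n,X_1)$ and $\Lambda=0\oplus\Lambda_1$. Absorbing the covariate means into the intercept changes neither the prior nor the rate, so we take $X_1^\top\one_n=0$. The matrix $\Lambda_1+X_1^\top X_1\otimes\Id$ is positive definite.

\subsection{Closed-form rates for nested and crossed models}

For an orthogonal design, let $\cS'$ consist of those $S$ whose stratum contains a contrast. Put
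\[
M_S=X_1^\top E_SX_1,\qquad\Psi(z)=\Lambda_1+\sum_{S\in\cS'}M_S\otimes W_S(z).
\]
The $M_S$, $S\in\cS'$, are positive semidefinite and sum to $X_1^\top X_1$.

\begin{Lemma}\label{split}
Whether or not the design is orthogonal, $\rho\ge\rho_*$. Suppose that it is orthogonal and that $R\ge\rho_*$. If $V_S(z)$, $S\in\cS'$, and $\Psi(z)$ are invertible whenever $|1+z|<1/R$, then $\rho\le R$.
\end{Lemma}

\begin{proof}
Each $P_j$ fixes $\one_n$ and preserves its orthogonal complement. So $\cM(z)$ is the direct sum of two parts. The part belonging to $\one_n$ and the intercept is
\[
\begin{pmatrix}V_{[1:m]}(z)&-\sqrt n\,\Id\\ \sqrt n\,G_{[1:m]}(z)&0\end{pmatrix}.
\]
It is singular exactly when $1/z$ is an eigenvalue of some $A_j$, and the largest value of $|1+z|^{-1}$ at these points is $\rho_*$. For an orthogonal design, the upper left block of the other part is a direct sum of copies of $V_S$, $S\in\cS'$, and its Schur complement is $\Psi$. Now apply Lemma \ref{spectrum}.
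\end{proof}

For $\ell=p=1$, the lower bound is due to \citet{PRZ}. Since $1/\rho_*=1+1/\kappa_*$, every $z$ that has to be checked in the lemma satisfies
\begin{equation}\label{halfplane}
\re z<1/\kappa_* .
\end{equation}

Call factors $i$ and $j$ \emph{crossed} if $P_iP_j=\one_n\one_n^\top/n$, that is, if all cells of their two-way table have the same size. Factor $j$ is \emph{nested} in factor $i$ if $\cF_i\subset\cF_j$.

\begin{Theorem}\label{closed}
For every $\ell$, all covariates and all covariance matrices, $\rho=\rho_*$ in each of the following cases.

(a) The $m$ factors are pairwise crossed, and $\Lambda_1$ is arbitrary.

(b) Factors $1,\dots,m-1$ are pairwise crossed, factor $m$ is nested in each of them, and $\Lambda_1=\Lambda_0\otimes\Id_\ell$ for a positive semidefinite $\Lambda_0$.
\end{Theorem}

\begin{proof}
Both designs are orthogonal. Call a complex matrix \emph{accretive} if its Hermitian part is positive definite. Such a matrix is invertible, its inverse is accretive, and sums of accretive matrices are accretive. Fix $z$ satisfying \eqref{halfplane}. Then $\Id-zA_j$ and $W_{\{j\}}=(\Id-zA_j)(\Id+A_j)^{-1}$ are accretive, and $V_{\{j\}}=\Id+A_j$ is invertible.

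In case (a), each $S\in\cS'$ has at most one element. For some $c>0$, the Hermitian part of $\Psi$ therefore dominates $\Lambda_1+cX_1^\top X_1\otimes\Id$. Hence $\Psi$ is invertible.

In case (b), each $S\in\cS'$ is $\emptyset$, $\{m\}$ or $\{i,m\}$ with $i<m$. The matrix
\[
V_{\{i,m\}}=\Id+A_i+A_m-zA_iA_m=(\Id-zA_i)\big(A_m+W_{\{i\}}^{-1}\big)
\]
is a product of two accretive matrices, so it is invertible. This factorization also shows that all the $W_S$ have a common right factor. Namely, $W_S=Y_S(\Id-zA_m)$ with
\[
Y_\emptyset=(\Id-zA_m)^{-1},\qquad Y_{\{m\}}=(\Id+A_m)^{-1},\qquad Y_{\{i,m\}}=\big(A_m+W_{\{i\}}^{-1}\big)^{-1}.
\]
Each $Y_S$ is accretive, and
\[
\Psi=\Big(\Lambda_0\otimes Y_\emptyset+\sum_{S\in\cS'}M_S\otimes Y_S\Big)\big(\Id\otimes(\Id-zA_m)\big).
\]
The Hermitian part of the first factor dominates $c(\Lambda_0+X_1^\top X_1)\otimes\Id$ for some $c>0$, so $\Psi$ is invertible. In both cases Lemma \ref{split} with $R=\rho_*$ finishes the proof.
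\end{proof}

\noindent{\it Remark.} In the original coordinates, the prior precision in (b) is $\Lambda_0\otimes\Sigma_e^{-1}$. This covers the flat prior, the conjugate prior of multivariate regression, and every Gaussian prior on the slopes if $\ell=1$. With $m=2$ we obtain model \eqref{nested}, and with $m=3$ the two-way layout with a random interaction. Theorem \ref{sharp} shows that the condition on the prior cannot be dropped.

\subsection{A characterization for scalar responses}

Define the \emph{overlap} $d$ of a design as the largest number of factors whose spaces $\cF_j$ contain a common contrast. For an orthogonal design, $d=\max_{S\in\cS'}|S|$. Pairwise crossed factors have $d\le1$, while $m$ successively nested factors with at least two levels each have $d=m$. Let
\[
R(\gamma)=\gamma\sqrt{(4-\gamma)/3},\qquad0<\gamma<1 .
\]
This function is increasing and satisfies $R(\gamma)>\gamma$.

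\begin{Theorem}\label{scalar}
Let $\ell=1$ and let the design be orthogonal. If $d\le2$, then $\rho=\rho_*$. If $d=3$, then $\rho_*\le\rho\le R(\rho_*)$.
\end{Theorem}

\begin{proof}
We use Lemma \ref{split}. Fix $z$ with $|1+z|<1/\rho_*$ if $d\le2$, or with $|1+z|<1/R(\rho_*)$ if $d=3$. By \eqref{halfplane}, $v_j=1/(1-z\kappa_j)$ has positive real part. The numbers $h_S=V_S/G_S$ satisfy $1+zh_S=(1+z)\prod_{j\in S}v_j$, and
\begin{equation}\label{rec}
h_\emptyset=1,\qquad h_{S\cup\{j\}}=v_j(\kappa_j+h_S)\quad(j\notin S).
\end{equation}
If $z$ is real, every $h_S$ is positive and $\Psi=\Lambda_1+\sum_SM_S/h_S$ is positive definite. Otherwise we may assume $\im z>0$, by conjugation. It then suffices to prove that
\begin{equation}\label{claim}
\im h_S>0\quad\text{for every nonempty }S\in\cS'.
\end{equation}
Indeed, \eqref{claim} gives $V_S\ne0$. If $\Psi b=0$, the imaginary part of $b^*\Psi b$ shows that $b^*M_Sb=0$ for all nonempty $S$. Then $b^*(\Lambda_1+M_\emptyset)b=0$ as well, and so $b=0$.

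Each $v_j$ has argument in $(0,\pi/2)$. By \eqref{rec}, the argument of $h_S$ lies in $(0,\pi/2)$ if $|S|=1$ and in $(0,\pi)$ if $|S|=2$. It remains to treat $|S|=3$.

We first reduce to equal variances. Put $\varphi=\arg z$ and $\theta_j=\arg v_j$. Taking the imaginary part of $e^{-\ii\varphi}(1-z\kappa_j)$ gives
\[
|v_j|=\sin(\varphi+\theta_j)/\sin\varphi,\qquad\text{with }0<\varphi+\theta_j<\pi .
\]
By continuity, there is $\kappa\in(0,\kappa_*]$ such that the argument of $v=1/(1-z\kappa)$ is the mean of the three $\theta_j$, $j\in S$. The same formula holds for $|v|$. Since $\log\sin$ is concave on $(0,\pi)$, we get $\prod_{j\in S}v_j=\alpha v^3$ with $0<\alpha\le1$. Thus
\[
h_S=\alpha h-\frac{1-\alpha}{z},\qquad\text{where}\quad h=\frac{(1+z)v^3-1}{z}=\kappa v+\kappa v^2+(1+\kappa)v^3 .
\]
As $\im(-1/z)>0$, it is enough to show that $\im h>0$.

Put $\gamma=\kappa/(1+\kappa)$, $\delta=1-\gamma$, $q=|v|^2$ and $s=2\re v-\delta$. Using $v^2=(s+\delta)v-q$ and $\gamma(1+z)=1-\delta/v$, we obtain
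\begin{equation}\label{identities}
\frac{h}{1+\kappa}=\big[(s-1)^2+(3+\delta)s-q\big]v-q(s+1),\qquad\gamma^2|1+z|^2=1-\frac{\delta s}{q}.
\end{equation}
Now $|1+z|<1/R(\rho_*)\le1/R(\gamma)$, which means that $\gamma^2|1+z|^2<3/(3+\delta)$. By the second identity, this is equivalent to $(3+\delta)s>q$. The bracket in the first identity is then positive. Since $\im v>0$, we conclude that $\im h>0$.
\end{proof}

The next result shows that neither hypothesis for $\rho=\rho_*$ can be relaxed.

\begin{Theorem}\label{iff}
Let $\ell=1$, and fix a design with balanced levels and $\cF_1+\dots+\cF_m\ne\mathbb R^n$. Then $\rho=\rho_*$ holds for all $X_1$, all $\Lambda_1$ and all variances if and only if the design is orthogonal and $d\le2$. Otherwise, for suitable variances, one covariate with a flat prior gives $\rho>\rho_*$. If the design is orthogonal and $m=d=3$, the value $\rho=R(\rho_*)$ is attained for every $\rho_*\in(0,1)$.
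\end{Theorem}

\begin{proof}
Sufficiency is Theorem \ref{scalar}. For the converse, fix $\kappa>0$, put $\gamma=\kappa/(1+\kappa)=1-\delta$, and take $\Lambda=0$. We give two or three factors $\kappa_j=\kappa$ and the others $\kappa_j=0$, as the remark after Lemma \ref{rs} permits. Then $\rho_*=\gamma$.

Suppose first that three factors share a unit contrast $e$. Let $e_0$ be a unit vector orthogonal to all the $\cF_j$, and take
\[
X_1=\sqrt{6\kappa+8}\,e+e_0 .
\]
Let $v$ be a root of $v^2-(1+\delta)v+3+\delta$, and put $z=(1-1/v)/\kappa$. The root is not real, so $s=1$ and $q=3+\delta$ in \eqref{identities}. This gives $|1+z|^{-1}=R(\gamma)$ and $h=-(6\kappa+8)$. We have $Ge=v^{-3}e$, $Ve=hv^{-3}e$ and $Ge_0=Ve_0=e_0$. Hence $r=\sqrt{6\kappa+8}\,(v^3/h)\,e+e_0$ satisfies
\[
Vr=X_1,\qquad\one_n^\top Gr=0,\qquad X_1^\top Gr=(6\kappa+8)/h+1=0 .
\]
Thus $\cM(z)$ annihilates $(r,\beta)$ for $\beta=(0,1)^\top$, and $\rho\ge R(\rho_*)>\rho_*$. If $m=3$, no variance has been set to zero, and Theorem \ref{scalar} gives equality for an orthogonal design.

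Suppose next that $P_iP_j\ne P_jP_i$ for some $i<j$. Then $(\Id-P_i)P_jP_i\ne0$. Its Gram matrix is $P_iP_jP_i-(P_iP_jP_i)^2$, so $P_iP_jP_i$ has an eigenvalue $\sigma^2$ with $0<\sigma<1$. Let $e_1$ be a corresponding unit eigenvector and $e_2=P_je_1/\sigma$. These are unit contrasts in $\cF_i$ and $\cF_j$, with $e_1^\top e_2=\sigma$ and $P_ie_2=\sigma e_1$. Take $X_1=e_1+e_2$.

The span of $e_1$ and $e_2$ is invariant under $P_i$, $P_j$ and $H$. Consider the unit vectors in blocks $i$ and $j$ that $Z$ maps to $\sqrt\kappa\,e_1$ and $\sqrt\kappa\,e_2$. Their span is invariant under $T$ and $B$, and on it
\[
T=\kappa\begin{pmatrix}1&0\\ \sigma&1\end{pmatrix},\qquad B=\frac{\kappa(1-\sigma)}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
The quadratic $\det(\lambda(\Id+T)-T+B)$ has a positive leading coefficient. At $\lambda=\gamma$ it equals $-\gamma\sigma\kappa(1-\sigma)/2<0$. By \eqref{Gamma}, the matrix $\Gamma$ has a real eigenvalue greater than $\gamma=\rho_*$.
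\end{proof}

\subsection{Comments and open questions}

Without covariates, \citet{PRZ} prove $\rho=\rho_*$ for every scalar two-factor design with balanced levels. With covariates, their formula holds in general only for the orthogonal designs. In scalar nested models the first failure occurs at four levels, that is, at $m=3$. There the worst ratio of relaxation times is $(1-\rho_*)/(1-R(\rho_*))$, which tends to $6/5$ as $\rho_*\to1$. In these examples the chain of the intercept and the factor means has rate $\rho_*$, so it is not the slowest component.

We have not answered two related questions. What replaces $R$ when $d\ge4$? And for vector responses with a flat prior, are there designs essentially different from those of Theorem \ref{closed} for which $\rho=\rho_*$ always holds?

\section{Convergence without Symmetry}

\subsection{A bound for every design}

We return to the general Model VM, with no assumption of balance, orthogonality or an intercept. Define
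\begin{equation}\label{cm}
c_m=\sup_{0<\theta<\pi}\frac{\cos\theta+\sin\theta\cot(\theta/m)}{1+\cos\theta}.
\end{equation}
The \emph{numerical range} of a matrix $N$ is $\{f^*Nf:\|f\|=1\}$, where $f$ is complex. Let $L$ be the $m\times m$ matrix with ones on and below the diagonal and zeros above it. The following calculation is a discrete analogue of the classical one for the Volterra operator \citep[see][]{Halmos}.

\begin{Lemma}\label{range}
The maximum of $|\zeta|^2/\re\zeta$ over the numerical range of $L$ is $c_m$. Moreover, $c_m=(m+1)/2$ for $m\le4$, and for all $m$,
\[
\max\Big\{\frac{m+1}2,\frac{m^2}{2\pi^2}\Big\}\le c_m\le\frac{m+1}2+\frac{m^2}{2\pi^2}.
\]
\end{Lemma}

\begin{proof}
Since $L+L^\top=\Id+\one_m\one_m^\top$, we have $\re\zeta\ge1/2$ on the numerical range, and the maximum exists. For $c>0$, the inequality $|\zeta|^2\le c\re\zeta$ describes the disc with diameter $[0,c]$. It is therefore equivalent to
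\begin{equation}\label{support}
2\re(e^{-\ii\theta}\zeta)\le c(1+\cos\theta)\quad\text{for all }\theta .
\end{equation}
Fix $0<\theta<\pi$. For $k\in[0:m-1]$, put $x=(\theta+k\pi)/m\in(0,\pi)$ and $\omega=e^{-2\ii x}$, so that $\omega^m=e^{-2\ii\theta}$. Summing geometric series gives
\[
e^{-\ii\theta}\sum_{i=1}^j\omega^i+e^{\ii\theta}\sum_{i=j}^m\omega^i=\frac{e^{\ii\theta}-e^{-\ii\theta}\omega}{1-\omega}\,\omega^j=(\cos\theta+\sin\theta\cot x)\,\omega^j .
\]
We have thus found all $m$ eigenvalues of $e^{-\ii\theta}L+e^{\ii\theta}L^\top$, and the largest corresponds to $k=0$. Other values of $\theta$ follow by conjugation and continuity. So \eqref{support} holds on the whole numerical range if and only if $c\ge c_m$.

With $s=\tan(\theta/2)$, the ratio in \eqref{cm} is $(1-s^2)/2+s\cot(\theta/m)$. It tends to $(m+1)/2$ as $\theta\to0$. For $m\ge3$, its value at $s=\cot(\pi/m)$ is at least $1/(2\sin^2(\pi/m))\ge m^2/(2\pi^2)$. This proves the lower bound. Since $1/x-\cot x$ increases on $(0,\pi/2]$, we have $s/\theta\le1/2+s/\pi$. Together with $\cot(\theta/m)\le m/\theta$, this bounds the ratio by $(m+1)/2+ms/\pi-s^2/2$, and the upper bound follows.

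Finally, with $x=\theta/m$ the ratio is $\sin((m+1)x)/[\sin x\,(1+\cos mx)]$. For $m=1,2,3,4$, the difference
\[
\frac{m+1}2(1+\cos mx)-\frac{\sin((m+1)x)}{\sin x}
\]
equals $1-\cos x$, $\sin^2x$, $2(1-\cos x)$ and $(1-\cos2x)^2$ respectively, and all four are nonnegative.
\end{proof}

We need two published results. First, if the numerical range of $N$ lies in a closed disc $\Delta$, then $\|\psi(N)\|\le2\max_\Delta|\psi|$ for every rational function $\psi$ without poles in $\Delta$ \citep{OA}. Second, the maximal correlation of two jointly Gaussian vectors is their largest canonical correlation \citep{KR}.

\begin{Theorem}\label{general}
In every instance of Model VM,
\begin{equation}\label{bound}
\frac1{1-\rho}\le1+c_m\kappa_*\le\frac{c_m}{1-\rho_*}.
\end{equation}
Furthermore, let $\mathcal P$ be the transition operator of Sampler GS, and let $\phi$ have posterior mean zero and finite variance. Then, for every $t\ge1$,
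\[
\|\mathcal P^t\phi\|_{L^2}\le2\Big(\frac{c_m\kappa_*}{1+c_m\kappa_*}\Big)^{t-1}\|\phi\|_{L^2}.
\]
\end{Theorem}

\begin{proof}
Put $\bar\rho=c_m\kappa_*/(1+c_m\kappa_*)$. The marginal posterior precision of $u$ is $\Omega=\Id+B$. By \eqref{Gamma},
\[
\Omega^{1/2}\Gamma\Omega^{-1/2}=\Id-N^{-1},\qquad N=\Omega^{-1/2}(\Id+T)\Omega^{-1/2}.
\]
Every point of the numerical range of $N$ has the form $\eta=(1+\tau)/(1+b)$, where $\tau=u^*Tu$ and $b=u^*Bu$ for a unit vector $u$.

Let $f$ stack the vectors $Z_ju_j$. Then $\|f\|^2\le\kappa_*$ and $\tau=f^*(L\otimes\Id)f$. By Lemma \ref{range}, $\tau$ satisfies \eqref{support} with $c=c_m\kappa_*$, so $|\tau|^2\le c_m\kappa_*\re\tau$. Since both $H$ and $\Id-H$ are positive semidefinite, we also have
\[
0\le b\le\|Zu\|^2\le\|Zu\|^2+\|f\|^2=2\re\tau .
\]
This implies $|\tau-b|\le|\tau|$. If $\tau=0$, then $\eta=1$. Otherwise,
\[
\Big|1-\frac1\eta\Big|=\frac{|\tau-b|}{|1+\tau|}\le\frac1{|1+1/\tau|}\le\frac1{1+\re(1/\tau)}\le\bar\rho .
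\]
The numerical range of $N$ thus lies in $\Delta=\{\eta:|\eta-1|\le\bar\rho|\eta|\}$, which is a closed disc not containing $0$. The eigenvalues of $N$ lie there too, so $\rho\le\bar\rho$. As $c_m\ge1$, this proves \eqref{bound}.

Taking $\psi(\eta)=(1-1/\eta)^{t-1}$ gives $\|\Omega^{1/2}\Gamma^{t-1}\Omega^{-1/2}\|\le2\bar\rho^{\,t-1}$. The left side is the largest canonical correlation of $u(0)$ and $u(t-1)$ in stationarity, and hence their maximal correlation. The function $\mathcal P\phi$ depends on $u$ alone, has mean zero, and has norm at most $\|\phi\|_{L^2}$. Applying $\mathcal P^{t-1}$ to it gives the last claim.
\end{proof}

\noindent{\it Remark.} The proof uses only \eqref{standard}. It therefore also covers random slopes, level-specific covariance matrices and missing response coordinates, with $\kappa_*=\max_j\|Z_j\|^2$. A bound of order $m^2\kappa_*$ can be obtained from general Gauss--Seidel theory \citep{XZ}. The contribution here is the constant, which we now show to be optimal.

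\subsection{Optimality of the constant}

\begin{Theorem}\label{sharp}
Fix a design with balanced levels whose $m$ factors share a contrast, such as a symmetric nested design. Let $\ell=2m$, and let the model have an intercept with a flat prior and one covariate. Then
\[
\sup\frac{1-\rho_*}{1-\rho}=c_m,
\]
where the supremum is over the covariate, its prior precision $\Lambda_1$ and the covariance matrices.
\end{Theorem}

\begin{proof}
By Theorem \ref{general}, only the lower bound is needed. Take $X=(\one_n,e)$, where $e$ is a common unit contrast. The space formed by $e\otimes\mathbb C^\ell$ and the coefficients of $e$ is invariant under $\cM(z)$. The restriction is the matrix $\cM(z)$ of the small model \eqref{standard} with $\bX=\Id_\ell$, $\Lambda=\Lambda_1$ and $Z_jZ_j^\top=A_j$. By Lemma \ref{spectrum}, $\rho$ is at least the rate of this small model, to which $Z,T,H,B$ and $\Gamma$ now refer.

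Choose a unit vector $f\in\mathbb C^m$ for which $\zeta=f^*Lf$ attains the maximum in Lemma \ref{range}, and put $\xi=f\otimes(1,\ii)^\top/\sqrt2$. The vectors $\xi$ and $\bar\xi$ are orthonormal, so $\Pi=\xi\xi^*+\bar\xi\bar\xi^*$ is a real projector. Let $w_1,\dots,w_m\in\mathbb R^m$ be linearly independent unit vectors, and let $L'$ be the lower triangular part of their Gram matrix, including the diagonal. Take
\[
Z_j=\sqrt\kappa\,w_j\otimes\Id_2,\qquad A_j=Z_jZ_j^\top .
\]
Then $Z$ is invertible, $T=\kappa L'\otimes\Id_2$ and $1-\rho_*=1/(1+\kappa)$.

Let $\Lambda_1$ be the projector whose kernel is the range of $Z\Pi$. It does not depend on $\kappa$, and $\Id-H=\Lambda_1/2$. Hence $B=\kappa B_0$, where $B_0$ is a fixed positive semidefinite matrix whose kernel is the range of $\Pi$. By \eqref{Gamma}, as $\kappa\to\infty$,
\[
\kappa^{-1}(\Id-\Gamma)^{-1}=(\Id+\kappa B_0)^{-1}(\kappa^{-1}\Id+L'\otimes\Id_2)\longrightarrow\Pi(L'\otimes\Id_2).
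\]
Since $\bar\xi^*(L'\otimes\Id_2)\xi=0$, the limit has the eigenvector $\xi$ with eigenvalue $\zeta'=f^*L'f$, and $\re\zeta'\ge1/2$. So $\Gamma$ has an eigenvalue $\lambda_\kappa$ with $\kappa(1-\lambda_\kappa)\to1/\zeta'$. It follows that $\kappa(1-|\lambda_\kappa|)\to\re(1/\zeta')$, and
\[
\liminf_{\kappa\to\infty}\frac{1-\rho_*}{1-\rho}\ge\frac{|\zeta'|^2}{\re\zeta'} .
\]
As the $w_j$ approach a common unit vector, $L'\to L$ and the right side tends to $c_m$. Given $c<c_m$, we can therefore choose first the $w_j$ and then $\kappa$ so that the ratio exceeds $c$. By continuity, it still does so after a small perturbation that makes the $A_j$ positive definite.
\end{proof}

\section{Concluding Remarks}

The decomposition found by Y\&L for one random factor extends to every orthogonal design with balanced levels, with vector responses and arbitrary covariates. The exact rate is then determined by a polynomial whose degree does not grow with the data. Under the priors of Theorem \ref{closed}, the largest two-level rate remains exact for three-level nested models and for crossed models. For scalar responses and balanced levels, orthogonality and an overlap of at most two mark the precise extent of this formula. In every design, the relaxation time is at most $c_m$ times the largest two-level one, and no smaller constant works.

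All of these results concern the non-centering parametrization with known covariance matrices. It would be useful to know how covariates affect the centering and partial centering parametrizations, since that comparison decides which sampler should be run.

\end{document}
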